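\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Optimal Rates of Constrained Gradient Methods\\ without Primal or Dual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth convex programs with functional constraints can be solved at an accelerated rate if one knows either the distance $R$ to a solution or the size $\Lambda$ of the Lagrange multipliers. We determine what is possible when neither is known. For a nondecreasing function $\Phi\ge1$, some deterministic first-order method has objective error and constraint violation $\cO(\Phi(\Lambda)^2R^2/T^2)$ after $T$ oracle calls if and only if $\int_0^\infty d\Lambda/\Phi(\Lambda)<\infty$. The missing information therefore has a polynomial cost, which no line search or restart scheme can remove. The positive direction is proved for a new constrained gradient method (CGM) that uses no auxiliary ball. It also applies to monotone variational inequality (VI) problems on unbounded sets. When multipliers need not exist, it attains the optimal trade-off between the gap and the constraint violation, up to constant factors.
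\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C33, 90C60, 65K15

\section{Introduction}\label{sec:intro}

The constrained gradient method (CGM) of \cite{MJ22} addresses the convex program
\begin{equation}\label{pro:min}
\min_{x\in\cC}f(x),\qquad \cC:=\{x\in\R^n\mid g_i(x)\le0,\ i\in[m]\},
\end{equation}
where $f$ and the $g_i$ are convex with Lipschitz gradients. In place of a projection onto $\cC$, each iteration solves a quadratic program (QP) with linearized constraints. In \cite{ZHM25} the method was carried over to the monotone variational inequality (VI) problem
\begin{equation}\label{pro:vi}
\text{find }x^*\in\cC\text{ such that }\ip{F(x^*)}{x^*-x}\le0\quad\forall x\in\cC.
\end{equation}
Each of these analyses uses prior information about the solution. The step size in \cite{MJ22} depends on the smoothness of the Lagrangian, and so on a \emph{dual bound}. The algorithm in \cite{ZHM25} uses a ball containing $\cC$, which is a \emph{primal bound}. Zhou, Chen, Ma and Yang \cite{ZCMY25} removed both requirements. For operators that are not strongly monotone, they obtained the following.

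\medskip
\begin{mdframed}
\textbf{Results adapted from \cite{ZCMY25}.} Let $F$ be continuous, monotone and bounded, and let the $g_i$ be convex, Lipschitz and smooth. Run CGM for $T$ iterations with the extra constraint $\|x\|\le D_T:=D_0+\log(T+1)$. Then the constraint violation of the averaged iterate, and its Minty gap restricted to this ball, are both $\widetilde{\cO}(1/\sqrt T)$.
\end{mdframed}
\medskip

\noindent An example in \cite{ZCMY25} shows that a fixed ball can fail. The expanding ball, however, reaches a solution $x^*$ only when $T$ is exponential in $\|x^*\|-D_0$. Projection methods have no such difficulty: accelerated projected gradient has error $\cO(R^2/T^2)$ without knowing the distance $R$ from the starting point to a solution. With functional constraints, comparable rates are available once one of the two bounds is supplied.

\medskip
\begin{mdframed}
\textbf{Results adapted from \cite{ZL22,N18,ZCXZ24}.} Let $f$ and the $g_i$ be $1$-smooth, and measure the error by the larger of the objective residual and the constraint violation.
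\begin{itemize}
\item[(a)] Given a bound $\Lambda$ on the multipliers, $T$ oracle calls yield error $\cO((1+\Lambda)R^2/T^2)$.
\item[(b)] Given $R$, a search for the optimal value yields error $\widetilde{\cO}(R^2/T^2)$.
\end{itemize}
\end{mdframed}

\paragraph{Motivation and contributions.}
We ask what it costs to give up both bounds. In deterministic convex optimization, an unknown parameter can usually be guessed and checked at logarithmic cost. We show that this fails here.
\begin{itemize}
\item[(i)] We characterize the attainable accelerated rates (Theorem~\ref{thm:main}). A method that knows neither bound can have error $\cO(\Phi(\Lambda)^2R^2/T^2)$ if and only if
\[
\int_0^\infty\frac{d\Lambda}{\Phi(\Lambda)}<\infty .
\]
For large $\Lambda$, the factor $\Lambda$ in (a) can thus be replaced by $\Lambda^2(\log\Lambda)^{2+\epsilon}$ for any $\epsilon>0$, but not by $\Lambda^2(\log\Lambda)^2$. The hard instances have a linear objective, two constraints and a strictly feasible starting point.

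\item[(ii)] We give a CGM that attains these rates and also solves \eqref{pro:vi} (Theorem~\ref{thm:upper}). In the setting of \cite{ZCMY25}, its gap against every feasible point $u$ is $\cO((1+\|u\|^2)/\sqrt T)$ and its constraint violation is $\cO(1/T)$. For Lipschitz operators with unknown multipliers, the rates become $\cO(1/T)$ and $\cO(1/T^2)$.

\item[(iii)] We prove a trade-off between the two errors for all deterministic methods (Theorem~\ref{thm:lower}). The best rate of the form $(1+R^2)T^{-b}$ that is independent of the multipliers has $b=2/3$. When $\Lambda$ is known, the optimal factor in (a) is $\Lambda^{2/3}$. Moreover, every method whose feasibility guarantee is independent of the multipliers behaves as if it had an auxiliary ball.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:upper} presents and analyzes the algorithm, and Section~\ref{sec:lower} constructs the hard instances. Section~\ref{sec:sharp} combines the two, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} discusses related methods and the origin of the techniques.

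\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
The norm is Euclidean, $[m]=\{1,\dots,m\}$, and $\Proj_K$ is the projection onto $K$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We translate the starting point to the origin; it need not be feasible. The following assumption covers both \eqref{pro:min} and \eqref{pro:vi} and is in force throughout.

\begin{assumption}\label{ass}
(i) $F=\nabla f+H$, where $f$ is convex and $\ell_f$-smooth, and $H$ is continuous and monotone with
\begin{equation}\label{eq:relaxed}
\|H(x)-H(y)\|^2\le\ell_H^2\|x-y\|^2+B\qquad\forall x,y\in\R^n;
\end{equation}
(ii) each $g_i$ is convex and $\ell_g$-smooth; (iii) $\cC\neq\varnothing$.
\end{assumption}

Condition \eqref{eq:relaxed} is the relaxed Lipschitz condition of \cite{ZCMY25}. It holds with $B=0$ for Lipschitz operators and with $\ell_H=0$ for bounded ones. Problem \eqref{pro:min} is the case $H=0$, and its optimal value is written $f^*$.

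\paragraph{Optimality measures.}
We use
\[
Q(x,u):=f(x)-f(u)+\ip{H(u)}{x-u},\qquad
\cG_R(x):=\max_{u\in\cC,\ \|u\|\le R}Q(x,u),\qquad
\cV(x):=\max_{i\in[m]}[g_i(x)]_+ .
\]
All three are convex in $x$. Convexity of $f$ gives $Q(x,u)\ge\ip{F(u)}{x-u}$, so $\cG_R$ dominates the restricted Minty gap. If $H=0$ and some solution has norm at most $R$, then $\cG_R(x)=f(x)-f^*$.

\begin{definition}[Type of an instance]
An instance has type $(R,\Lambda)$ if there are $x^*\in\cC$ and $\lambda\in\R^m_+$ with
\[
\|x^*\|\le R,\qquad \sum_i\lambda_i\le\Lambda,\qquad F(x^*)+\sum_i\lambda_i\nabla g_i(x^*)=0,\qquad \lambda_ig_i(x^*)=0\quad\forall i .
\]
It has type $(R,\infty)$ if it has a solution of norm at most $R$, with or without multipliers.
\end{definition}

An oracle call at $x$ returns $H(x)$ and the values and gradients of $f$ and of all $g_i$. A \emph{method} is any deterministic rule that makes at most $T$ adaptive calls and outputs a point $\hat x$. It may know $T$ and the smoothness constants, and its other computations are unrestricted. Worst cases are taken over all $n$ and $m$.

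\paragraph{Useful lemmas.}
For $w\in\R^n$, let
\[
K(w):=\{u\mid g_i(w)+\ip{\nabla g_i(w)}{u-w}\le0\ \ \forall i\in[m]\}.
\]
The set $K(w)-w$ is the velocity polytope of CGM with $\alpha=1$, in the version of \cite{MJ25} that keeps all constraints. By convexity, $\cC\subseteq K(w)$. The next lemma limits how negative $Q$ can be at infeasible points.

\begin{lemma}\label{lem:super}
For all $x$ and $u$, we have $Q(x,u)\ge-\|F(u)\|\|x-u\|$. For an instance of type $(R,\Lambda)$ with $\Lambda<\infty$, we also have $Q(x,x^*)\ge-\Lambda\cV(x)$.
\end{lemma}
\begin{proof}
Both claims follow from $Q(x,u)\ge\ip{F(u)}{x-u}$. For the second, convexity and complementarity give
$\ip{F(x^*)}{x-x^*}=-\sum_i\lambda_i\ip{\nabla g_i(x^*)}{x-x^*}\ge-\sum_i\lambda_ig_i(x)$.
\end{proof}

\section{CGM without Primal or Dual Bounds}\label{sec:upper}

Fix a horizon $T\ge1$, a number $\tau>0$ and positive weights $\varphi_0,\varphi_1,\dots$ such that
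\begin{equation}\label{eq:params}
\tau\ge\frac{8\ell_f}{T^2}+\frac{2\ell_H}{T},\qquad \sum_{j\ge0}\frac{2^j}{\varphi_j}\le1 .
\end{equation}
The number $\tau$ will be the coefficient in the gap bound. Set
\[
L:=\tau T^2,\qquad \beta^2:=\frac{B}{\tau^2T}=\frac{BT^3}{L^2},\qquad A_t:=\frac{t(t+1)}2 .
\]
Starting from $x^0=p^0=0$ and $S_0=D_0=0$, \emph{step $t$ with parameter $L_t$} computes
\begin{equation}\label{eq:step}
\begin{aligned}
z^t&=p^{t-1}/L_t, &
w^t&=(A_{t-1}x^{t-1}+tz^t)/A_t,\\
y^t&=\Proj_{K(w^t)}\Big(z^t-\tfrac t{L_t}\big(\nabla f(w^t)+H(z^t)\big)\Big), &
x^t&=(A_{t-1}x^{t-1}+ty^t)/A_t,\\
p^t&=L_t\Proj_{K(w^t)}\Big(z^t-\tfrac t{L_t}\big(\nabla f(w^t)+H(y^t)\big)\Big),\quad &
\Delta_t&=\|y^t-z^t\|^2,\\
D_t&=D_{t-1}+\frac{\|p^t\|^2-\|p^{t-1}\|^2}{2L_t}+\frac{L_t\Delta_t}8, &
S_t&=S_{t-1}+\frac{L_t\Delta_t}8 .
\end{aligned}
\end{equation}
A \emph{run} is a sequence of at most $T$ such steps with $L_1\ge L_2\ge\dots\ge L$. Algorithm~\ref{alg} combines one run with a constant parameter and several runs with decreasing parameters.

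\begin{algorithm}[ht]
\caption{CGM without Primal or Dual Bounds (CGM-Free)}\label{alg}
\begin{algorithmic}[1]
\State Choose $T$, $\tau$ and $(\varphi_j)$ satisfying \eqref{eq:params}, and set $J=\lfloor\sqrt T\rfloor$.
\State \emph{Base run:} take $T$ steps with $L_t=L$. Set $x_{\rm b}=x^T$ and $\rho_{\rm b}=\sqrt{S_T/L}$.
\For{$r=2^{-J},2^{-J+1},\dots,2^J$}
\State Start a new \emph{search run} from the zero state, at level $j=J$.
\While{$j\ge0$, this run has $<T$ accepted steps, and all search runs together have $<4T$}
\State Try the next step $t$ of this run with $L_t=2^jL$.
\State If $D_t\le Lr^2/\varphi_j$, accept the step and give $x^t$ the score $rA_T/A_t$.
\State Otherwise, discard the step and decrease $j$ by one.
\EndWhile
\EndFor
\State Let $x_{\rm s}$ be an accepted iterate with the smallest score $\rho_{\rm s}$. If there is none, return $\hat x=x_{\rm b}$.
\State Return $\hat x=(\rho_{\rm s}^2x_{\rm b}+\rho_{\rm b}^2x_{\rm s})/(\rho_{\rm s}^2+\rho_{\rm b}^2)$.
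\end{algorithmic}
\end{algorithm}

\begin{remark}
Three features of Algorithm~\ref{alg} are worth noting.
\begin{enumerate}
\item At most $(2J+1)(J+1)\le6T$ steps are discarded, so there are at most $11T$ steps in all. A step uses two QPs and three oracle calls, or one of each if $H=0$. The algorithm does not use $R$, $\Lambda$, $\ell_g$ or $B$. Restarting with $T=1,2,4,\dots$ removes the horizon and changes the rates below by constant factors.
\item The base run always satisfies the desired gap bound. If its output is very infeasible, the bound holds with a large slack. The last line spends this slack to move toward the nearly feasible point $x_{\rm s}$.
\item Level $j$ tests the joint guess $\Lambda\ell_g\lesssim2^jL$ and $R\lesssim r/\varphi_j$. A rejection does not show which half of the guess is wrong. The vector $p^t$ is kept when the level changes, so that all levels share one iteration budget.
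\end{enumerate}
\end{remark}

\begin{lemma}[Estimates along a run]\label{lem:run}
At every step $t$ of a run, and for all $u\in\cC$,
\begin{align}
A_tQ(x^t,u)&\le\ip{p^t}{u}-D_t-S_t+\frac{Bt^3}{2L},\label{eq:runQ}\\
A_t\cV(x^t)&\le\ell_g\sum_{s\le t}\Delta_s\le\frac{8\ell_gS_t}{L_t}.\label{eq:runV}
\end{align}
\end{lemma}
\begin{proof}
Write $z,w,y$ for $z^t,w^t,y^t$, and let $z_+=p^t/L_t$. Let $h$ be convex and $\ell$-smooth. We have $x^t-w=(t/A_t)(y-z)$ and $t^2\le2A_t$. The quadratic upper bound at $w$, followed by convexity, therefore gives
\begin{equation}\label{eq:avg}
A_th(x^t)\le A_{t-1}h(x^{t-1})+t\big(h(w)+\ip{\nabla h(w)}{y-w}\big)+\ell\Delta_t .
\end{equation}
For $h=g_i$ the middle term is nonpositive, because $y\in K(w)$. Summing and using $L_s\ge L_t$ for $s\le t$ proves \eqref{eq:runV}.

Since $u,z_+\in K(w)$, the optimality conditions of the two projections give
\begin{align*}
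t\ip{\nabla f(w)+H(y)}{z_+-u}&\le\tfrac{L_t}2\big(\|z-u\|^2-\|z_+-u\|^2-\|z_+-z\|^2\big),\\
t\ip{\nabla f(w)+H(z)}{y-z_+}&\le\tfrac{L_t}2\big(\|z_+-z\|^2-\|y-z_+\|^2-\Delta_t\big).
\end{align*}
By Young's inequality and \eqref{eq:relaxed},
\[
t\ip{H(y)-H(z)}{y-z_+}\le\tfrac{L_t}2\|y-z_+\|^2+\tfrac{t^2}{2L_t}(\ell_H^2\Delta_t+B).
\]
The three left-hand sides add up to $t\ip{\nabla f(w)+H(y)}{y-u}$. Now apply \eqref{eq:avg} to $f$, and use the convexity of $f$ and the monotonicity of $H$:
\begin{align*}
A_tQ(x^t,u)-A_{t-1}Q(x^{t-1},u)
&\le t\ip{\nabla f(w)+H(y)}{y-u}+\ell_f\Delta_t\\
&\le\frac{L_t}2\big(\|z-u\|^2-\|z_+-u\|^2\big)-\frac{L_t\Delta_t}4+\frac{Bt^2}{2L}.
\end{align*}
The last line uses $\ell_f\le L_t/8$ and $t^2\ell_H^2/(2L_t)\le L_t/8$, both of which follow from \eqref{eq:params}. Its first term equals
$\ip{p^t-p^{t-1}}{u}-(\|p^t\|^2-\|p^{t-1}\|^2)/(2L_t)$. Summing proves \eqref{eq:runQ}.
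\end{proof}

\begin{lemma}[The base run]\label{lem:base}
For all $u\in\cC$,
\begin{gather}
A_TQ(x_{\rm b},u)\le\tfrac L2(\|u\|^2+\beta^2)-2L\rho_{\rm b}^2,\qquad A_T\cV(x_{\rm b})\le8\ell_g\rho_{\rm b}^2,\label{eq:base}\\
2\rho_{\rm b}\le\sqrt{\|u\|^2+\beta^2}+5\|F(u)\|/\tau.\label{eq:rhob}
\end{gather}
\end{lemma}
\begin{proof}
In this run $D_t=\|p^t\|^2/(2L)+S_t$, so \eqref{eq:runQ} gives
\begin{equation}\label{eq:baset}
A_tQ(x^t,u)\le\tfrac L2\big(\|u\|^2+\beta^2-\|p^t/L-u\|^2\big)-2S_t .
\end{equation}
Together with \eqref{eq:runV}, this proves \eqref{eq:base}. Define $N\ge0$ by
\[
N^2:=\max_{0\le t\le T}\Big(\|p^t/L-u\|^2+\tfrac12\sum_{s\le t}\Delta_s\Big).
\]
Then $\|y^t-u\|\le\|z^t-u\|+\sqrt{\Delta_t}\le(1+\sqrt2)N$. The same bound holds for $x^t$, which is an average of $y^1,\dots,y^t$. Since $A_t/L\le1/\tau$, inequality \eqref{eq:baset} and Lemma~\ref{lem:super} yield
\[
N^2\le\|u\|^2+\beta^2+5\|F(u)\|N/\tau .
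\]
Hence $N$ is at most the right-hand side of \eqref{eq:rhob}. Finally, $\rho_{\rm b}^2=\frac18\sum_{s\le T}\Delta_s\le N^2/4$.
\end{proof}

The summability condition in \eqref{eq:params} enters through the next lemma.

\begin{lemma}[The search runs]\label{lem:search}
Consider the search run with radius $r$.
\begin{itemize}
\item[(a)] An accepted iterate $x^t$ with score $\rho$ satisfies, for all $u\in\cC$,
\begin{equation}\label{eq:search}
A_TQ(x^t,u)\le\tfrac L2(\|u\|^2+\beta^2)+2L\rho^2,\qquad A_T\cV(x^t)\le8\ell_g\rho^2 .
\end{equation}
\item[(b)] Let the instance have type $(R,\Lambda)$. If $2^jL\ge8\Lambda\ell_g$ and $r^2\ge2\varphi_j^2(R^2+\beta^2)$, then no step is discarded at level $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d_i=Lr^2/\varphi_i$, so that $\sum_i2^iLd_i\le L^2r^2$. Consider a trial step $t$ at level $j$. Together with the accepted steps before it, it forms a run. By the definition of $D_s$ and summation by parts,
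\[
\tfrac12\|p^t\|^2+\tfrac18\sum_{s\le t}L_s^2\Delta_s=\sum_{s\le t}L_s(D_s-D_{s-1})=L_tD_t+\sum_{s<t}(L_s-L_{s+1})D_s .
\]
A term of the last sum is nonzero only if $s$ is the last accepted step at some level $i>j$, and it is then at most $2^iLd_i$. Therefore
\begin{equation}\label{eq:energy}
\tfrac12\|p^t\|^2+L_tS_t\le L_t(D_t-d_j)+L^2r^2 .
\end{equation}

(a) If $D_t\le d_j$, then \eqref{eq:energy} and $L_t\ge L$ give $\|p^t\|\le\sqrt2Lr$, $S_t\le Lr^2$ and $-D_t\le Lr^2$. By Lemma~\ref{lem:run},
\[
A_tQ(x^t,u)\le\sqrt2Lr\|u\|+Lr^2+\frac{Bt^3}{2L},\qquad A_t\cV(x^t)\le8\ell_gr^2 .
\]
Multiply by $A_T/A_t=\rho/r\ge1$. Since $t^3/A_t$ is increasing and $\sqrt2\rho\|u\|\le\frac12\|u\|^2+\rho^2$, we obtain \eqref{eq:search}.

(b) Lemma~\ref{lem:super} and \eqref{eq:runV} give $A_tQ(x^t,x^*)\ge-S_t$. Hence \eqref{eq:runQ} implies
\[
D_t\le R\|p^t\|+\tfrac12L\beta^2 .
\]
Suppose that $D_t>d_j$. We have $L_t\le L\varphi_j$ and $L^2r^2=L\varphi_jd_j$, so \eqref{eq:energy} gives $\|p^t\|^2\le2L\varphi_jD_t$. It follows that $R\|p^t\|\le\frac12D_t+L\varphi_jR^2$. As $\varphi_j\ge1$, we get
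$D_t\le2L\varphi_j(R^2+\beta^2)\le d_j$, a contradiction.
\end{proof}

\begin{theorem}[Convergence Rates]\label{thm:upper}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies, for every $u\in\cC$,
\begin{align}
Q(\hat x,u)&\le\tau\|u\|^2+\frac B{\tau T},\label{eq:gap}\\
\cV(\hat x)&\le\frac{8\ell_g}{T^2}\Big(\sqrt{\|u\|^2+\beta^2}+\frac{5\|F(u)\|}\tau\Big)^2 .\label{eq:free}
\end{align}
Suppose in addition that the instance has type $(R,\Lambda)$ with $R>0$ and $\Lambda<\infty$. Set
\[
\kappa:=\frac{\Lambda\ell_g}{\tau T^2},\qquad R_\beta:=\sqrt{R^2+\beta^2},
\]
and let $j$ be the least nonnegative integer with $2^j\ge8\kappa$. If $J\ge\max\{j,\,1+|\log_2(\varphi_jR_\beta)|\}$, then
\begin{equation}\label{eq:mult}
\cV(\hat x)\le\frac{256\,\ell_g\varphi_j^2R_\beta^2}{T^2}.
\end{equation}
\end{theorem}
\begin{proof}
Average \eqref{eq:base} and \eqref{eq:search} with the weights that define $\hat x$. The terms $-2L\rho_{\rm b}^2$ and $2L\rho_{\rm s}^2$ cancel, which proves \eqref{eq:gap} because $2A_T\ge T^2$. In the same way,
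\begin{equation}\label{eq:harm}
\cV(\hat x)\le\frac{16\ell_g}{A_T}\cdot\frac{\rho_{\rm b}^2\rho_{\rm s}^2}{\rho_{\rm b}^2+\rho_{\rm s}^2}\le\frac{32\ell_g}{T^2}\min\{\rho_{\rm b},\rho_{\rm s}\}^2 .
\end{equation}
If no step was accepted, \eqref{eq:gap} and the final bound in \eqref{eq:harm} follow from \eqref{eq:base} with $\rho_{\rm s}=\infty$. Now \eqref{eq:rhob} gives \eqref{eq:free}.

For \eqref{eq:mult}, the condition on $J$ provides a radius $r_*$ in the loop with $\sqrt2\varphi_jR_\beta\le r_*\le2\sqrt2\varphi_jR_\beta$. By \eqref{eq:harm}, it suffices to show that $\rho_{\rm s}\le r_*$.

Suppose that every score exceeds $r_*$. Since $A_T/A_t\le T^2/t^2$, the run with radius $2^{-i}r_*$ then accepts fewer than $2^{-i/2}T$ steps. The runs before $r_*$ thus accept fewer than $3T$ steps in total, and at least $T$ remain. By Lemma~\ref{lem:search}(b), the run with radius $r_*$ never falls below level $j$. It therefore accepts $T$ steps, and its last iterate has score $r_*$. This is a contradiction.
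\end{proof}

\begin{remark}[About the choice of $\tau$ and $\varphi_j$]
The weights $\varphi_j=2^j(j+1)(j+2)$ satisfy \eqref{eq:params} and give $\varphi_j=\cO((1+\kappa)\log^2(2+\kappa))$ in \eqref{eq:mult}. For a Lipschitz VI, take $f=0$ and $\tau=2\ell_H/T$. The Minty gap against any $u\in\cC$ is then at most $2\ell_H\|u\|^2/T$. If multipliers exist, then $j=0$ once $T\ge4\Lambda\ell_g/\ell_H$, so the violation is $\cO(\ell_gR^2/T^2)$ for large $T$.
\end{remark}

\begin{remark}[Bounded monotone operators]
Let $\|F\|\le L_F$, as in \cite{ZCMY25}. Take $f=0$, $\ell_H=0$, $B=4L_F^2$ and $\tau=L_F/\sqrt T$. Then
\[
\ip{F(u)}{\hat x-u}\le\frac{L_F(\|u\|^2+4)}{\sqrt T}\quad\forall u\in\cC,\qquad
\cV(\hat x)\le\frac{8\ell_g\big(\operatorname{dist}(0,\cC)+2+5\sqrt T\big)^2}{T^2}.
\]
These bounds use all $m$ linearizations. If the $g_i$ are also $L_g$-Lipschitz, one may instead keep in $K(w^t)$ only the constraints violated at $w^t$ and return $x_{\rm b}$. The gap bound and \eqref{eq:rhob} are unchanged, because they only use $\cC\subseteq K(w^t)$. An omitted constraint satisfies $A_tg_i(x^t)\le L_gt\sqrt{\Delta_t}$, and a retained one satisfies \eqref{eq:avg}. Summing from the last omission gives
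$A_T\cV(x_{\rm b})\le\sqrt8L_gT\rho_{\rm b}+8\ell_g\rho_{\rm b}^2$, so $\cV(x_{\rm b})=\cO(1/\sqrt T)$. Thus the rates of \cite{ZCMY25} can be obtained with sparse QPs, no ball and no logarithms.
\end{remark}

\section{Lower Bounds for First-Order Methods}\label{sec:lower}

We build two instances that give the same oracle answers. In the first, a distant point is feasible and much better than the origin. In the second, a hidden constraint piece cuts off that region, and the solution is near the origin. A method that stays near the origin fails on the first instance, and one that moves far fails on the second. The hidden piece can be placed at any of several scales, and one oracle call explores at most two of them.

\begin{lemma}[Indistinguishable instances]\label{lem:hard}
Let $a,\Lambda'>0$. Let $r_0,\dots,r_q>0$ and positive integers $k_0,\dots,k_q$ be given, and set $\sigma_j:=r_j/(4Tk_j)$. Assume that
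\begin{equation}\label{eq:scales}
k_0=T,\qquad 2T\le\sum_{j=1}^qk_j\le3T,\qquad \sigma_1\le4T\sigma_q,\qquad
r_j\ge4r_{j+1},\quad\sigma_j\ge2\sigma_{j+1}\quad(0\le j<q).
\end{equation}
For every method with $T$ calls, there is an instance of \eqref{pro:min} in $\R^{5T+1}$ for which one of the following holds:
\begin{itemize}
\item[(a)] it has type $(12r_0,\Lambda')$, and $f(\hat x)-f^*\ge4ar_0$;
\item[(b)] it has type $(4r_j,a/\sigma_j)$ for some $j\in[q]$, and $\cV(\hat x)\ge r_0^2/(4T^2)$.
\end{itemize}
Its objective is linear with $\|\nabla f\|=a$. It has two $1$-smooth constraints, both negative at the origin.
\end{lemma}
\begin{proof}
\emph{Construction.} Fix a unit vector $e_0$, write $s(x)=\ip{e_0}x$, and let
\[
f(x)=-a\,s(x),\qquad g_2(x)=\frac a{\Lambda'}\big(s(x)-8r_0\big).
\]
The function $g_1$ will be the Moreau envelope
$\widetilde M(x)=\min_w\{M(w)+\frac12\|x-w\|^2\}$ of a maximum $M$ of finitely many affine functions. It is convex and $1$-smooth, and $\widetilde M\le M$. Moreover,
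\begin{equation}\label{eq:prox}
x-w\in\partial M(w)\quad\Longrightarrow\quad\widetilde M(x)=M(w)+\tfrac12\|x-w\|^2,\quad\nabla\widetilde M(x)=x-w .
\end{equation}
For $0\le j\le q$, \emph{chain $j$} consists of the pieces
\[
P_{j,i}(x)=\sigma_j\big(s(x)-b_{j,i}-2\sqrt T\ip{e_{j,i}}x\big),\qquad b_{j,i}=r_j\Big(1+\frac{i-1}{k_j}\Big),\qquad i\in[k_j].
\]
Put $b_{j,k_j+1}=2r_j$, and call $E_j(x)=\sigma_j(s(x)-2r_j)$ the \emph{floor} of chain $j$. There are at most $4T$ unit vectors $e_{j,i}$, and they are fixed as the method runs. Each is chosen orthogonal to $e_0$, to the other chosen vectors, and to all queries made so far. The dimension $5T+1$ permits this. A chain is \emph{unfinished} while one of its vectors is not yet fixed.

\medskip
\emph{Answering a query $x$.} Give a provisional vector to the first unfixed piece of each unfinished chain. Let $M^\circ$ be the maximum of the fixed and provisional pieces. Let $w$ minimize $M^\circ(w)+\frac12\|x-w\|^2$, and answer according to \eqref{eq:prox}. Then $x-w$ is a convex combination of gradients of pieces that attain $M^\circ(w)$. If a provisional piece $P_{j,i}$ has weight $\pi\in[0,1]$ in this combination, then $\ip{e_{j,i}}w=2\sqrt T\sigma_j\pi$. Hence
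\begin{equation}\label{eq:prov}
P_{j,i}(w)=\sigma_j(s(w)-\theta_j),\qquad \theta_j:=b_{j,i}+\pi r_j/k_j\in[b_{j,i},b_{j,i+1}]\subseteq[r_j,2r_j].
\end{equation}
Fix the provisional vectors with $\pi>0$ and withdraw the others.

At most two vectors are fixed in this way. Otherwise three chains $j_1<j_2<j_3$ have a common value $v$ in \eqref{eq:prov}. Write $s=s(w)$. If $v\le0$, then $s\le\theta_{j_3}<\theta_{j_2}$, so
$\sigma_{j_2}(\theta_{j_2}-s)>\sigma_{j_3}(\theta_{j_3}-s)$. If $v>0$, then $s>\theta_{j_1}\ge2\theta_{j_2}$, so
\[
\sigma_{j_2}(s-\theta_{j_2})\ge\tfrac12\sigma_{j_2}s\ge\sigma_{j_3}s>\sigma_{j_3}(s-\theta_{j_3}).
\]
Both cases contradict the equality of the values.

\medskip
\emph{Two consistent functions.} Chain $0$ is unfinished before every query, because $k_0=T$ and a query fixes at most one of its vectors. The same holds for some chain $j\in[q]$, because at most $2(T-1)$ vectors are fixed before the last query. After that query, fix all remaining vectors and define
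\[
M_{\rm a}=\max_{l,i}P_{l,i},\qquad M_{\rm b}=\max\{M_{\rm a},E_0,E_j\}.
\]
Both functions are negative at the origin. We claim that both envelopes agree with every answer.

Indeed, let $x$ be a query and $w$ the associated point. Then $w$ lies in the span of $x$, $e_0$ and the vectors fixed up to and including that query. All later vectors are orthogonal to $w$, so a piece $P_{l,i}$ fixed later has value $\sigma_l(s(w)-b_{l,i})$ at $w$. Here $b_{l,i}\ge\theta_l$: either the provisional piece of chain $l$ had $\pi=0$, or it was fixed and precedes $P_{l,i}$. By \eqref{eq:prov}, this value is at most $M^\circ(w)$. The same is true of $E_0(w)$ and $E_j(w)$, because $2r_l\ge\theta_l$. All pieces with positive weight were kept. Thus $M(w)=M^\circ(w)$ and $x-w\in\partial M(w)$ for $M\in\{M_{\rm a},M_{\rm b}\}$, and the claim follows from \eqref{eq:prox}.

The method therefore returns the same $\hat x$ for both envelopes. Let $d=\frac1{2\sqrt T}\sum_{l,i}e_{l,i}$, so that $\|d\|\le1$. We distinguish two cases.

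\medskip
\emph{Case (a): $s(\hat x)\le4r_0$.} Take $g_1=\widetilde M_{\rm a}$. Every piece is negative at $x^*=8r_0(e_0+d)$, and $g_2(x^*)=0$. Hence $x^*$ is optimal with multipliers $(0,\Lambda')$, and $\|x^*\|\le12r_0$. Moreover, $f(\hat x)-f^*\ge4ar_0$.

\medskip
\emph{Case (b): $s(\hat x)>4r_0$.} Take $g_1=\widetilde M_{\rm b}$ and $w=(2r_j-\sigma_j/2)e_0+3r_jd$. At $w$, every piece and the floor $E_0$ are at most $-\sigma_qr_j$. By \eqref{eq:scales},
\[
\sigma_j^2\le\frac{\sigma_1r_j}{4T}\le\sigma_qr_j ,
\]
so $M_{\rm b}(w)=E_j(w)=-\sigma_j^2/2$. By \eqref{eq:prox}, the point $x^*=w+\sigma_je_0$ satisfies $g_1(x^*)=0$ and $\nabla g_1(x^*)=\sigma_je_0$. Since $\sigma_j\le r_j/4$, we also have $g_2(x^*)<0$ and $\|x^*\|\le4r_j$. Thus $x^*$ is optimal with multipliers $(a/\sigma_j,0)$. Finally, $g_1$ dominates the envelope of $E_0$, which is $E_0-\sigma_0^2/2$. Therefore
\[
g_1(\hat x)\ge2\sigma_0r_0-\tfrac12\sigma_0^2\ge\sigma_0r_0=\frac{r_0^2}{4T^2}.\qedhere
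\]
\end{proof}

A single hidden scale already gives a counterpart of Theorem~\ref{thm:upper} for every $T$.

\begin{theorem}[Trade-off between Optimality and Feasibility]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\tau,R,G,\ell_g,\Lambda'>0$ and $\Lambda\in[0,\infty]$, and set
\[
\kappa=\frac{\Lambda\ell_g}{\tau T^2},\qquad
\rho=\max\Big\{R,\ \frac1{128}\min\Big\{\frac G\tau,\ \kappa R\Big\}\Big\}.
\]
Consider instances of \eqref{pro:min} with $\ell_g$-smooth constraints and a linear objective with $\|\nabla f\|\le G$. Every method with $T$ calls has either
\begin{itemize}
\item[(a)] $f(\hat x)-f^*>\tau\rho^2$ on some instance of type $(\rho,\Lambda')$, or
\item[(b)] $\cV(\hat x)\ge c_0\ell_g\rho^2/T^2$ on some instance of type $(R,\Lambda)$.
\end{itemize}
\end{theorem}
\begin{proof}
Rescaling the constraints leaves $\kappa$ unchanged, so we may take $\ell_g=1$.

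Suppose first that $\rho<12R$. We use the classical bound of \cite{N92}: for every method with $T$ calls there is a function $g(x)=\frac12\|Ax-b\|^2$, with $\|A\|\le1$ and with a zero of norm at most $R$, such that $g(\hat x)\ge cR^2/T^2$, where $c>0$ is absolute. With $f=0$ and the single constraint $g\le0$, this gives (b).

If $\rho\ge12R$, apply Lemma~\ref{lem:hard} with
\[
q=1,\qquad k_1=2T,\qquad r_0=\rho/12,\qquad r_1=R/4,\qquad a=40\tau r_0 .
\]
Conditions \eqref{eq:scales} hold. The definition of $\rho$ gives $a\le G$ and $a/\sigma_1=1280\tau T^2r_0/R\le\Lambda$. The two alternatives of the lemma now read
$f(\hat x)-f^*\ge160\tau r_0^2>\tau\rho^2$ and $\cV(\hat x)\ge\rho^2/(576T^2)$.
\end{proof}

Since $\Lambda'$ is arbitrarily small, the theorem also constrains methods whose gap bound grows with the multipliers. For $B=0$ and $\Lambda=\infty$, it shows that \eqref{eq:free} is optimal up to a constant factor among all methods that satisfy \eqref{eq:gap}.

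\begin{remark}[Every method has an implicit ball]\label{rem:ball}
Let $G=\ell_g=1$, and suppose that a method guarantees $\cV(\hat x)\le\delta_T$ on type $(1,\infty)$. Apply Theorem~\ref{thm:lower} with $R=1$, $\Lambda=\infty$ and $\tau=1/(128\rho)$, where $\rho=1+T\sqrt{\delta_T/c_0}$. Alternative (b) is impossible. Hence the objective error exceeds $\rho/128$ on an instance with a solution within distance $\rho$, while the origin itself has objective error at most $\rho$. In particular, if $\delta_T=\widetilde{\cO}(1/T^2)$, the method cannot reliably solve instances beyond a polylogarithmic radius. This extends the fixed-ball example of \cite{ZCMY25} to all deterministic methods.
\end{remark}

\section{Optimal Rates}\label{sec:sharp}

For finite $\Lambda$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by the ratio $\varphi_j/2^j$. We now show that the summability condition behind this ratio is necessary. Consider \eqref{pro:min} with $\ell_f=\ell_g=1$. For a method defined for every $T$, let
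\[
\Err_T(R,\Lambda):=\sup\ \max\{f(\hat x)-f^*,\ \cV(\hat x)\},
\]
where the supremum is over instances of type $(R,\Lambda)$. The method is not given $R$ or $\Lambda$.

\begin{theorem}[Attainable Accelerated Rates]\label{thm:main}
Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.
\begin{itemize}
\item[(i)] There are a method and a constant $c$ such that
\[
\limsup_{T\to\infty}\,T^2\Err_T(R,\Lambda)\le c\,\Phi(\Lambda)^2R^2\qquad\forall R>0,\ \Lambda\in[0,\infty).
\]
\item[(ii)] $\displaystyle\int_0^\infty\frac{d\Lambda}{\Phi(\Lambda)}<\infty$.
\end{itemize}
When (ii) holds, Algorithm~\ref{alg} with suitable weights is such a method.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). Let $\gamma=1+4\int_0^\infty d\Lambda/\Phi(\Lambda)$. Set $\varphi_0=\gamma\Phi(0)$ and $\varphi_j=\gamma\Phi(2^{j-1})$ for $j\ge1$. Monotonicity gives
\[
\frac{2^j}{\Phi(2^{j-1})}\le4\int_{2^{j-2}}^{2^{j-1}}\frac{d\Lambda}{\Phi(\Lambda)},
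\]
so $\sum_j2^j/\varphi_j\le1$. Take $\tau=8/T^2$. The index $j$ in Theorem~\ref{thm:upper} is then the least one with $2^j\ge\Lambda$. It does not depend on $T$, and $\varphi_j\le\gamma\Phi(\Lambda)$. For all large $T$,
\[
f(\hat x)-f^*\le\frac{8R^2}{T^2},\qquad \cV(\hat x)\le\frac{256\gamma^2\Phi(\Lambda)^2R^2}{T^2}.
\]
Running the algorithm with horizon $\lfloor T/11\rfloor$ uses at most $T$ calls and proves (i).

\medskip
(i)$\Rightarrow$(ii). After multiplying $\Phi$ by a constant, we may assume that for each pair $(R,\Lambda)$,
\begin{equation}\label{eq:hyp}
\Err_T(R,\Lambda)\le\Phi(\Lambda)^2R^2/T^2\qquad\text{for all large }T.
\end{equation}
Suppose that the integral diverges, and put $W=\Phi(1)^2$. We first select the scales.

The numbers $u_i=4^iW/\Phi(4^iW)$, $i\ge5$, have an infinite sum. Choose finitely many indices with $\sum u_i\ge12\cdot4320\,W$, and group them by the label $\lfloor\log_4\Phi(4^iW)\rfloor$. Within a group,$\Phi$ varies by a factor less than $4$. The sum over a group is therefore at most $6$ times the term with the largest index. Keep only that index from each group. Then keep either the even or the odd labels, whichever give the larger sum. The corresponding numbers $4^iW$ form a sequence $\Lambda_1<\dots<\Lambda_q$ with
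\[
\Lambda_1\ge1024W,\qquad\Lambda_{j+1}\ge4\Lambda_j,\qquad\Phi(\Lambda_{j+1})\ge4\Phi(\Lambda_j),\qquad
h:=\frac1{480W}\sum_{j=1}^q\frac{\Lambda_j}{\Phi(\Lambda_j)}\ge9 .
\]
Set $r_0=1$, $k_0=T$, $\Lambda'=1$, $a=40W/T^2$, and
\[
r_j=\frac1{h\,\Phi(\Lambda_j)},\qquad k_j=\Big\lfloor\frac{T\Lambda_jr_j}{160W}\Big\rfloor\qquad(j\in[q]).
\]

We check \eqref{eq:scales} for large $T$. The inequalities $r_j\ge4r_{j+1}$ hold by construction. Before rounding, $k_1,\dots,k_q$ sum to $3T$. For large $T$ they are therefore positive, and their sum lies in $[2T,3T]$. Furthermore,
\[
\frac a{\sigma_0}=160W,\qquad \frac a{\sigma_j}=\frac{160Wk_j}{Tr_j}\in\Big[\frac{\Lambda_j}2,\Lambda_j\Big]\quad(j\in[q]).
\]
This gives $\sigma_j\ge2\sigma_{j+1}$ for $0\le j<q$. It also bounds $\sigma_1/\sigma_q$ independently of $T$, so $\sigma_1\le4T\sigma_q$ for large $T$.

By Lemma~\ref{lem:hard}, for every large $T$ either
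\[
\Err_T(12,1)\ge\frac{160W}{T^2}>\frac{\Phi(1)^2\,12^2}{T^2},
\]
or, for some $j\in[q]$,
\[
\Err_T(4r_j,\Lambda_j)\ge\frac1{4T^2}>\frac{16}{h^2T^2}=\frac{\Phi(\Lambda_j)^2(4r_j)^2}{T^2}.
\]
The $q+1$ types involved do not depend on $T$, so this contradicts \eqref{eq:hyp}.
\end{proof}

For large $\Lambda$, the theorem admits $\Phi(\Lambda)=\Lambda(\log\Lambda)^{1+\epsilon}$ and excludes $\Phi(\Lambda)=\Lambda\log\Lambda$. We finish with two extreme situations: the multiplier bound is known, or it is not allowed to appear in the rate.

\begin{corollary}[Known dual bound]\label{cor:known}
Let $\Lambda\ge1$ be given to the method. The infimum of the numbers $C$ for which some method satisfies $\limsup_TT^2\Err_T(R,\Lambda)\le CR^2$ for all $R>0$ is $\Theta(\Lambda^{2/3})$.
\end{corollary}
\begin{proof}
For the upper bound, take $\tau=8\Lambda^{2/3}/T^2$. The index $j$ of Theorem~\ref{thm:upper} is then known, and $2^j\le2\Lambda^{1/3}$. Choose $\varphi_j=2^{j+1}$, and take the other weights large enough for \eqref{eq:params}. Both \eqref{eq:gap} at $u=x^*$ and \eqref{eq:mult} are $\cO(\Lambda^{2/3}R^2/T^2)$.

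For the lower bound, apply Theorem~\ref{thm:lower} with $R=\Lambda'=1$, $G=\Lambda$ and $\tau=2C/T^2$. Then $\rho=\max\{1,\Lambda/(256C)\}$ does not depend on $T$, and alternative (a) is impossible for large $T$. Alternative (b) gives $C\ge c_0\Lambda^2/(256C)^2$.
\end{proof}

\begin{corollary}[Rates independent of the multipliers]\label{cor:free}
Let $\ell_f=\ell_H=\ell_g=1$ and $B=0$. Consider the guarantee
\[
\max\{\cG_R(\hat x),\cV(\hat x)\}\le\epsilon_T(1+R^2),
\]
required for every $R$ and every instance that has a solution with $\|x^*\|\le R$ and $\|F(x^*)\|\le1$. The best $\epsilon_T$ attainable with $T$ calls is $\Theta(T^{-2/3})$. The same holds for the subclass with $H=0$ and linear $f$.
\end{corollary}
\begin{proof}
For the upper bound, use \eqref{eq:gap} and \eqref{eq:free} with $\tau=10T^{-2/3}$. For the lower bound, apply Theorem~\ref{thm:lower} with $R=G=1$, $\Lambda=\infty$ and $\tau=2\epsilon_T$. Since $\epsilon_T(1+\rho^2)\le\tau\rho^2$, alternative (b) holds. It gives $2\epsilon_T\ge c_0/(256\,\epsilon_TT)^2$.
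\end{proof}

\begin{remark}[Rates versus a prescribed tolerance]
These results concern methods that are given a budget, or that must keep improving as they run. A method that is given a fixed tolerance $\epsilon$ can work in a ball of radius about $T\sqrt\epsilon$. The tolerance then supplies a primal scale, in agreement with Remark~\ref{rem:ball}, and Theorem~\ref{thm:main} does not restrict such a method.
\end{remark}

\section{Conclusions}\label{sec:conc}

We studied convex programs and monotone VIs with smooth functional constraints when neither the distance to a solution nor the size of the multipliers is known. For convex programs, an integral test decides exactly which accelerated rates remain attainable. For both problems, we determined the optimal trade-off between gap and violation in the absence of multipliers. One CGM without an auxiliary ball attains these bounds.

The lower bounds concern deterministic methods, in a dimension that grows with $T$. The optimal algorithm linearizes all constraints. The analogous characterizations for randomized methods, and for methods that see only violated constraints, are not proved here.

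\appendix
\section{Related methods and techniques}\label{app}

\paragraph{Methods for functional constraints.}
Accelerated methods with linearized constraints appear in \cite{ZL22,MJ25}, and in \cite{CJHM24} for simple bilevel problems. Level-set methods \cite{N18,DLL24,ZCXZ24} search for the optimal value, relying on strong convexity or a bounded domain. The primal-dual methods of \cite{HA21,BDK23} obtain $\cO(1/T)$ rates without a prior multiplier bound. For constrained VIs, \cite{WLO26} studies $\cO(1/\epsilon)$ operator complexity and $\cO(1/\sqrt\epsilon)$ constraint complexity when the Lipschitz and smoothness constants are unknown. The primal methods and lower bounds of \cite{YJSY26} are set on a bounded feasible set with a radius estimate.

\paragraph{The cost of unknown parameters.}
Trade-offs between the two error rates have been observed for particular regularization schemes in bilevel optimization; see \cite{BCCH25} and its references. Carmon and Hinder \cite{CH24} bound the price of unknown parameters in stochastic convex optimization, where it is caused by noise. The oracle here is exact.

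\paragraph{Origin of the techniques.}
With a constant parameter, step \eqref{eq:step} is the accelerated mirror-prox step of \cite{CLO17}, which builds on \cite{N04}, with the constraints linearized as in \cite{ZL22,MJ25}. Storing $p^t$ while the prox parameter changes is borrowed from dual averaging \cite{N09}. A single chain in Lemma~\ref{lem:hard} is the resisting oracle of \cite{NY83}, smoothed as in \cite{GN15}. To our knowledge, the level test of Lemma~\ref{lem:search}, the chains with hidden floors at several scales, and the resulting characterization are new.

\begin{thebibliography}{ZCMY25}
\bibitem[BCCH25]{BCCH25} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389, 2025.
\bibitem[BDK23]{BDK23} D. Boob, Q. Deng, and M. Khalafi. First-order methods for stochastic variational inequality problems with function constraints. arXiv:2304.04778, 2023.
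\bibitem[CH24]{CH24} Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem[CJHM24]{CJHM24} J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari. An accelerated gradient method for convex smooth simple bilevel optimization. \emph{NeurIPS}, 2024.
\bibitem[CLO17]{CLO17} Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. \emph{Math. Program.} 165, 2017.
\bibitem[DLL24]{DLL24} Q. Deng, G. Lan, and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.
\bibitem[GN15]{GN15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem[HA21]{HA21} E. Yazdandoost Hamedani and N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. \emph{SIAM J. Optim.} 31, 2021.
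\bibitem[MJ22]{MJ22} M. Muehlebach and M. I. Jordan. On constraints in first-order optimization: a view from non-smooth dynamical systems. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[MJ25]{MJ25} M. Muehlebach and M. I. Jordan. Accelerated first-order optimization under nonlinear constraints. \emph{Math. Program.}, 2025. arXiv:2302.00316.
\bibitem[N92]{N92} A. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem[N04]{N04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem[N09]{N09} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.} 120, 2009.
\bibitem[N18]{N18} Y. Nesterov. \emph{Lectures on Convex Optimization}, Section 2.3. Springer, 2018.
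\bibitem[NY83]{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[WLO26]{WLO26} Y. Wu, Q. Luo, and Y. Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229, 2026.
\bibitem[YJSY26]{YJSY26} Y. Yao, L. O. Jolaoso, Y. Shehu, and J.-C. Yao. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.
\bibitem[ZCMY25]{ZCMY25} D. Zhou, H. Chen, S. Ma, and J. Yang. On the convergence of constrained gradient method. arXiv:2511.17430, 2025.
\bibitem[ZCXZ24]{ZCXZ24} H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. \emph{NeurIPS}, 2024.
\bibitem[ZHM25]{ZHM25} L. Zhang, N. He, and M. Muehlebach. Primal methods for variational inequality problems with functional constraints. \emph{Math. Program.}, 2025. arXiv:2403.12859.
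\bibitem[ZL22]{ZL22} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\end{thebibliography}
\end{document}
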